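# On finding a Hamilton cycle in polynomial time with probability $2^{-O(n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a randomized polynomial-time algorithm finds a Hamilton cycle in every Hamiltonian directed graph on $n$ vertices with probability $2^{-O(n)}$. Hence Hamilton Path has a randomized polynomial-time reduction to the approximate integration of a positive, log-Lipschitz function at distance $O(n)$ from log-concavity.

## 1 Introduction

Suppose $G$ is a Hamiltonian directed graph with $n$ vertices. We ask how many bits must be guessed in order to find a Hamilton cycle in polynomial time. Writing down the cycle takes about $n\log n$ bits.

The question arises in the complexity of integration. Let $F$ be a positive function on a cube, let $f=\ln F$, and let $\alpha,\beta$ satisfy
$$|f(X)-f(Y)|\le\alpha\|X-Y\|_\infty,\qquad f(tX+(1-t)Y)\ge tf(X)+(1-t)f(Y)-\beta$$
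for all $X,Y$ and $t\in[0,1]$. Applegate and Kannan [1] approximate the integral of $F$ in time $e^{2\beta}$ times a polynomial. Koutis [16] reduced Hamilton Path to this problem with $\beta$ about $n^6$, and asked for a lower bound on $\beta$ for the functions produced by his technique. A witness of $m$ bits gives a function with $\beta=O(m)$, so the obvious witness gives $O(n\log n)$.

Paturi and Pudlák [21] asked whether a polynomial-time algorithm can solve Hamilton Path with probability $2^{-O(n)}$. Under randomized reductions this is equivalent to having witnesses of linear length [5]. Exact algorithms have advanced greatly [14, 15], but a recent account [23] records that they are not known to help with this question. The best published success probability that we know for general graphs is $2^{-O(n\log n)}$. We answer the question positively.

**Theorem 1.1.** *There are a constant $c$ and a randomized polynomial-time algorithm that, given a Hamiltonian directed graph with $n$ vertices, outputs a Hamilton cycle with probability at least $2^{-cn}$.*

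The usual reductions give the same for Hamilton paths and for undirected graphs.

**Corollary 1.2.** *A randomized polynomial-time algorithm maps each $n$-vertex graph $G$ to a circuit with $m=O(n)$ inputs, and to a positive polynomial-time computable function $F_G$ on $[-1,1]^m$ with $\alpha,\beta=O(n)$. If $G$ has no Hamilton path, the circuit is unsatisfiable and $\int F_G=2^m$. Otherwise, with probability at least $7/8$, the circuit is satisfiable and $\int F_G\ge4^m$.*

Most of the work goes into a sufficient condition for Hamiltonicity. A weighted multigraph is *unit* if the weights at each node sum to 1. Regular graphs are normalized to be unit. We write $w(\partial S)$ for the weight leaving $S$, and $\lg$ for $\log_2$.

**Definition 1.3.** *A unit graph with $\nu$ nodes is a $K$-expander if every set $S$ of $s$ nodes, $1\le s\le\nu/2$, has $w(\partial S)\ge s/(K\lg^62s)$. It is strong if also $w(\partial S)\ge s/(K(\lg\lg4s)^6)$ whenever $\lg s\le(\lg\nu)/K$.*

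A doubly stochastic matrix $x$ defines a unit bipartite graph $B(x)$. Each vertex $v$ gives two nodes, a *tail* $v^+$ and a *head* $v^-$, and the edge $u^+v^-$ has weight $x_{uv}$. Put $\hat x=(I+x)/2$.

**Theorem 1.4.** *For every $K_*\ge2$ there is $\delta>0$ with the following property. Let $x$ be doubly stochastic, with zero diagonal and entries at most $\delta$. If $B(\hat x)$ is a $K_*$-expander and every component of $B(x)$ is a strong $K_*$-expander, then the support of $x$ contains a Hamilton cycle.*

The closest results we know concern undirected graphs. Draganić, Montgomery, Munhá Correia, Pokrovskiy and Sudakov [4] treat constant degree with large constant expansion. Bradač and Janzer [3] and Müyesser [19] treat weak expansion with polylogarithmic degree. Theorem 1.4 allows constant degree together with expansion that tends to zero.

Section 2 gives an overview, Section 3 contains the proof, and Section 4 has some concluding comments.

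## 2 Overview

The algorithm searches by linear programming for a matrix as in Theorem 1.4. If it finds one, it samples a subgraph of constant degree that is still Hamiltonian, and guesses the cycle there. Otherwise duality provides an arc that lies on the hidden cycle with constant probability, or a cut that the cycle rarely crosses. All these guesses together cost $O(n)$ bits.

To prove Theorem 1.4 we alternate two operations. The first chooses a cycle cover with no short cycles, even after a few changes. The second contracts most of this cover, keeping a sparse network of alternating paths that still expands. Each round increases the girth. When the cycles are long enough, we make all of them pass through comparators that merge them. Comparators come from the sorting network method [12, 4, 19].

At constant degree, a union bound over cuts is not available. We use the local lemma instead, together with a bound on the number of minimal cuts around one node.

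## 3 The Proof

Throughout, $C$ denotes sufficiently large absolute constants.

### 3.1 Expanders and Random Walks

The *conductance* of $S$ is $w(\partial S)/|S|$. Let $\phi(s)$ be the least conductance of a nonempty set with at most $\min(s,\nu/2)$ nodes. Put $\mathcal E(g)=\sum_{uv}w_{uv}(g(u)-g(v))^2$. The next two lemmas are standard [9].

**Lemma 3.1.** *Every nonzero $g\ge0$ on a unit graph has a nonempty upper level set of size at most $4\|g\|_1^2/\|g\|_2^2$ and conductance at most $2\sqrt{\mathcal E(g)}/\|g\|_2$.*

*Proof.* Let $g'=(g-\|g\|_2^2/(4\|g\|_1))_+$. Its support has at most the stated size, $\|g'\|_2^2\ge\|g\|_2^2/2$, and $\mathcal E(g')\le\mathcal E(g)$. Apply Cheeger's sweep to $g'$. ∎

**Lemma 3.2.** *Let $B(y)$ be a $K$-expander with $\nu$ nodes, with $K$ large. Consider a product of doubly stochastic matrices, at least $t$ of which are $y$ or $y^T$. Its entries are*

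*(a) at most $2^{-j}$, if $K\le j\le\frac14\lg\nu$ and $t\ge j^C$;*

*(b) at most $e^{-t/K^3}$, if the expander is strong and $K^2\le t\le\min(K^{\lg K},\lg\nu)$;*

*(c) within a factor $1\pm\frac1{10}$ of their average, if $t\ge(K\lg\nu)^C$.*

*Proof.* Let $f$ be a probability vector with $\|f\|_2^2=1/s$ and $32s\le\nu$. The function equal to $f$ on heads and $yf$ on tails has energy $\|f\|_2^2-\|yf\|_2^2$. Lemma 3.1 gives
$$\|yf\|_2^2\le(1-\phi(16s)^2/4)\|f\|_2^2,$$
and likewise for $y^T$. The other factors do not increase the norm. Iteration gives (a) and (b). Cheeger's inequality gives (c). ∎

We also note that
$$\text{if }(x+x^T)/2\text{ is a }K\text{-expander, then }B(\hat x)\text{ is a }CK\text{-expander.}\tag{1}$$
Indeed, let $S$ contain both nodes of the vertices in $U$, and one node of $j$ other vertices. Then $2\hat x(\partial S)\ge\max(j,x(U,\bar U))$.

A weighted graph is *$\kappa$-thick* if $w(\partial S)\ge\kappa\sqrt{|S|}$ whenever $S$ consists of at most half the nodes of a component. A $K$-expander is $1/(CK)$-thick. A *bond* is a cut of a component with both sides connected. Every cut $\partial S$ of a component is a disjoint union of bonds $\partial S_i$, with $1_S=\text{const}+\sum\pm1_{S_i}$.

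The next proof is a variant of Karger's contraction argument [13]. See [6] for related counts of minimal cuts.

**Lemma 3.3.** *In a $\kappa$-thick graph with edge weights at least $\kappa/q$, where $q\ge2$, every node $v$ satisfies*
$$\sum_S\exp\big(-C\kappa^{-1}(\lg q)\,w(\partial S)\big)\le1.$$
*The sum is over the bonds whose smaller side $S$ contains $v$.*

*Proof.* Rescale so that $\kappa=1$, and start with singleton clusters. In round $i=0,1,\dots$, every cluster with less than half of the component picks a boundary edge in proportion to its weight. The picked edges are then contracted. A cluster that picks in round $i$ has at least $2^i$ nodes, so its boundary has weight $\Delta\ge2^{i/2}$.

Fix $S$, and suppose no edge of $\partial S$ has been picked and $S$ is not yet a cluster. Then every picking cluster has a boundary edge outside $\partial S$. If weight $b$ of its boundary lies in $\partial S$, it avoids $\partial S$ with probability at least
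$$\max(1-b/\Delta,\ 1/(q\Delta))\ge\exp(-2b\ln(4q\Delta)/\Delta).$$
In each round the values $b$ sum to at most $2w(\partial S)$. So $S$ becomes a cluster with probability at least $\exp(-O(\lg q)w(\partial S))$.

In one run, at most $j+2$ sets of size in $[2^j,2^{j+1})$ occur as the cluster of $v$. Such sets have $w(\partial S)\ge2^{j/2}$. Increasing $C$ makes the sum over $j$ at most 1. ∎

### 3.2 Sampling While Preserving Cuts

We use the local lemma [7] in the following form. Suppose events determined by independent variables have weights $z_E\le1/2$ with $\Pr(E)\le z_E\exp(-2\sum z_{E'})$, where $E'$ ranges over the events sharing a variable with $E$. Then none occurs with probability at least $\exp(-2\sum_Ez_E)$.

**Lemma 3.4.** *Let $w$ be a $\kappa$-thick unit bipartite multigraph on $2n$ nodes, with $\kappa\le1$ and weights in $[1/q,1/(8k)]$. Let $\epsilon\le1/100$, and let $k\ge C\lg(q/\epsilon)/(\epsilon^2\kappa)$ be an integer. We are given edge sets called conflicts, and disjoint edge sets of weight at least $\kappa$ called classes. Put*
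$$\pi(e)=\sum_{\text{conflicts }F\ni e}\ \prod_{f\in F}4kw_f.$$
*Suppose $\pi(e)\le1/10$ for all $e$, and $\pi(E)\le\epsilon^4kw(E)$ for every cut or class $E$. Then some $k$-regular spanning subgraph contains no conflict, meets every class, and has $(1\pm2\epsilon)kw(\partial S)$ edges in every cut. If there are no conflicts or classes, one is found in polynomial time with probability at least $e^{-n/k}$.*

*Proof.* Independently, put each edge in $R_1$ with probability $(1-\epsilon)kw_e$, in $R_2$ with probability $2\epsilon kw_e$, and otherwise in neither. There are three kinds of bad events.

- For a bond of weight $b$, count the edges of each $R_i$ with their tail on each side. The event is that some count deviates from its mean by more than $\epsilon kb/4$. Its probability is at most $8e^{-\epsilon^2kb/48}$, and we give it weight $e^{-\epsilon^2kb/100}$.
- A class of weight $b$ misses $R_1$. We use the same bound and weight.
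- A conflict lies in $R_1\cup R_2$. We give it weight $\prod4kw_f$.

By Lemma 3.3, the events of the first two kinds that involve an edge $e$ have total weight at most $\epsilon^4kw_e$. The hypotheses on $\pi$ now give the condition of the local lemma. The bond events have total weight at most $n/(2k)$.

For $S=X\cup Y$, with $X$ tails and $Y$ heads, we have $|X|-|Y|=w(X,\bar Y)-w(\bar X,Y)$. Summing over bonds gives
$$k(|X|-|Y|)\le(R_1+R_2)(X,\bar Y)-R_1(\bar X,Y).$$
This is Hoffman's condition [11] for a $k$-regular graph between $R_1$ and $R_1\cup R_2$. A flow computation finds it. ∎

**Corollary 3.5.** *Let $K\ge2$ and $k\ge K^C$. A $k^{2^i}$-regular bipartite multigraph whose components are $K$-expanders has a $k$-regular subgraph that preserves all normalized cuts within $1\pm k^{-1/30}$.*

*If the components of $B(x)$ are $K$-expanders, then the support of $x$ carries a $k$-regular multigraph that preserves all cuts within $1\pm2k^{-1/30}$ and increases no entry by more than $2k^{-1/30}$. For fixed $k$, it is found in polynomial time with probability at least $2^{-n}$.*

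*Proof.* Apply Lemma 3.4 repeatedly, passing from degree $j^2$ to degree $j$ with $\epsilon=j^{-1/20}$. For $x$, first round the entries up or down to multiples of $k^{-2^i}$, preserving row and column sums, with $i$ least such that $k^{2^i}\ge kn^3$. The bound on entries follows from the cuts $\{u^+,v^-\}$. ∎

For a function $F$ from the nodes of a unit graph $y$ to $[0,1]$, put
$$\|\nabla F\|=\sum_{uv}y_{uv}|F(u)-F(v)|,\qquad b(F)=\sum_{uv}y_{uv}\big(F(u)+F(v)-2F(u)F(v)\big).$$
Then $b(F)\ge\|\nabla F\|$, $b(F)\ge\sum F(1-F)$, and $b$ is 1-Lipschitz in $\ell_1$. A random threshold in $[1/3,2/3]$ gives a set $S$ with
$$y(\partial S)\le3b(F),\qquad\|F-1_S\|_1\le3b(F).\tag{2}$$
Let $\mu=\min(\sum F,\sum(1-F))\ge1$. Either $b(F)\ge\mu/6$, or the smaller side of $S$ has between $\mu/2$ and $2\mu$ nodes. In both cases
$$b(F)\ge\mu\,\phi(2\mu)/6.\tag{3}$$

For the next lemma, let $m\ge K$ be large and put $\rho=m^C$. Let $y$ be a unit graph with weights at least $2^{-m}$, whose components are $K$-expanders with at least $2^{400m^2}$ nodes. Fix finitely many independent random variables.

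A *local functional* has the form $\Phi(F)=\sum X_{uv}(F(u)-F(v))$, or $\Phi(F)=\sum|X_{uv}||F(u)-F(v)|$. The sum is over pairs at distance at most $m$, and $|X_{uv}|\le2^m$. Each coefficient depends on at most $2^m$ variables, and each variable affects at most $2^m$ coefficients.

A family of events is *rare* if $\sum\Pr(E)\exp(2^{-m}|E|)\le2^{-\rho}$, when we sum over the events involving any one variable. Here $|E|$ is the number of variables of $E$.

**Lemma 3.6.** *Take a rare family, one or two local functionals, and $\eta\ge2^{-m}$. Suppose each functional satisfies $|\mathbb E\Phi(F)|\le\eta\|\nabla F\|$ for all $F$, and is $\eta$-Lipschitz in $\ell_1$ when no event of the family occurs. Then some outcome avoids the family and has $|\Phi(1_S)|\le\rho\eta\,y(\partial S)$ for all $S$.*

*Proof.* Let $P$ be the lazy walk on a component. By (1) and Lemma 3.2, some $t=m^{O(1)}$ has $P^t\le2^{-100m^2}$ entrywise. Partition the nodes into $V=2^{20m^2}$ sets $Z_i$ with $P^t(u,Z_i)\in[1/(2V),2/V]$ for all $u,i$. Such a partition exists by Chernoff's bound and the local lemma.

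For $A\subseteq Z_i$, put $F_A(u)=P^t(u,A)/P^t(u,Z_i)$. Then $A\mapsto b(F_A)$ is the cut function of a graph on $Z_i$ with weights at least $2^{-O(mt)}$. By (3), this graph is $2^{9m^2}$-thick. Call $F_A$ a *test function* if $A$ is a side of one of its bonds.

Let $F$ be a test function and $b=b(F)$. The sum of $|F(u)-F(v)|$ over pairs at distance at most $m$ is at most $2^{2m^2}b$. The bounded differences inequality therefore gives
$$\Pr\big(|\Phi(F)-\mathbb E\Phi(F)|>2^{-m}b\big)\le2\exp(-2^{-3m^2}b).$$
This event involves only pairs within distance $O(m+t)$ of the bond, and hence at most $2^{O(mt)}b$ variables. Give it weight $\exp(-2^{-4m^2}b)$. By Lemma 3.3, these weights sum to at most $2^{-\rho}$ at each variable. Give the rare events the weights $\Pr(E)\exp(2^{-m}|E|)$. The local lemma applies because $\rho\gg mt$.

Now let $S$ lie in one component, and put $f=P^t1_S$ and $A_i=\{z\in Z_i:f(z)\ge1/2\}$. Then
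$$\|F_{A_i}-1_S\|_1\le2V\sum_{z\in Z_i}\min(f(z),1-f(z)).$$
The average of this over $i$ is at most $2\|f-1_S\|_1\le2t\,y(\partial S)$. Choose an $i$ that achieves this bound. Then $b(F_{A_i})\le3t\,y(\partial S)$. Decomposing $A_i$ into bonds gives $|\Phi(1_S)|\le8t\eta\,y(\partial S)$. ∎

Next, let $y$ be a bipartite $K$-expander with $\nu$ nodes, and let $0<p\le1/2$. Some nodes are *terminals*. Each terminal $a$ has a random walk that starts at $a$ and ends on the same side, with endpoint distribution $\mu_a$. Put
$$\theta=p^{-1}\sum_a\mu_a,\qquad\Psi(F)=\sum_{\text{tails}}(\theta-1)F-\sum_{\text{heads}}(\theta-1)F.$$
A *route* consists of a walk $\omega$ from a tail terminal to $u$, an edge $uv$, and the reverse of a walk $\omega'$ from a head terminal to $v$.

**Lemma 3.7.** *Suppose $|\Psi(1_S)|\le y(\partial S)/2$ for all $S$. Then routes can be given weights $W$, between $1/5$ and $6$ times $\Pr(\omega)y_{uv}\Pr(\omega')/p$, with the following properties.*

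*(a) The routes using a given walk have total weight equal to its probability. So $W$ is a unit graph on the terminals.*

*(b) For every set $T$ of terminals there is a set $S$ with $p\,y(\partial S)\le6W(\partial T)$ and $\sum_a|1_T(a)-\mu_a(S)|\le9W(\partial T)$.*

*(c) $W$ is a $CK\lg^6(1/p)$-expander. It is strong if $y$ is strong and $\lg\nu\ge2K\lg(4/p)$.*

*Proof.* Singletons give $|\theta-1|\le1/2$. Hoffman's theorem gives edge weights $y'$, between $y/2$ and $3y/2$, with degrees $\theta$. Give a route the weight
$$\frac{\Pr(\omega)\,y'_{uv}\Pr(\omega')}{p\,\theta(u)\theta(v)}.$$
This proves (a). For $F=(p\theta)^{-1}\sum_{a\in T}\mu_a$, we have $W(\partial T)\ge p\,b(F)/2$. Also $\sum_a|1_T(a)-\mu_a(S)|=\sum p\theta|F-1_S|$. So (2) gives (b). If $T$ contains at most half the terminals, (3) gives $W(\partial T)\ge|T|\phi(4|T|/p)/24$, which proves (c). ∎

### 3.3 A Polynomial Time Algorithm

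We prove Theorem 1.1, assuming Theorem 1.4. The following lemma is a weighted form of the local partitioning result in [17, 20].

**Lemma 3.8.** *Given a unit graph and $0<\phi\le1$, we can list sets of at most $\nu/2$ nodes in time polynomial in the input size and $1/\phi$, with the following property. If a set of $s\le\nu/2$ nodes has conductance at most $\phi$, then a listed set has at most $120s^3$ nodes and conductance at most $7\sqrt\phi$.*

*Proof.* If $120s^3>\nu/2$, Cheeger's algorithm suffices. Otherwise let $P$ be the lazy walk and $t=\lceil\ln(2s)/\phi\rceil$. Jensen's inequality gives $\|P^t1_S\|_2^2\ge s(1-\phi/2)^{2t}$. Hence $\|P^t1_v\|_2^2\ge1/(30s^3)$ for some $v$.

Some $f=P^i1_v$ with $i<t$ therefore has $\|Pf\|_2^2\ge(1-5\phi)\|f\|_2^2$, and so $\mathcal E(f)\le10\phi\|f\|_2^2$. By Lemma 3.1, it suffices to list the level sets of these functions. ∎

An *instance* is a digraph with a partition of its tails and heads into *blocks*, such that every arc lies within a block. Initially there is one block. An instance with one vertex is trivial. In all others we delete loops. Put
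$$\psi(s)=\frac{s}{4\lceil\lg2s\rceil^3},\qquad\psi'(s)=\frac{s}{4\lceil\lg\lg4s\rceil^3}.$$
For a large constant $D$, we seek a doubly stochastic $x$ on the arcs such that

1. $x_e\le1/D$ for every arc $e$;
2. $x(\partial S)\ge\psi(|S|)$ if $S$ consists of at most half the $\nu$ nodes of a block, and $x(\partial S)\ge\psi'(|S|)$ if also $|S|\le\sqrt\nu$;
3. $x(U,\bar U)\ge\psi(|U|)$ if $U$ consists of at most half the vertices.

Run the ellipsoid method [10]. Test all constraints of type 1. For types 2 and 3, test the sets listed by Lemma 3.8 for the blocks and for $(x+x^T)/2$.

Suppose some $x$ passes. By Lemma 3.8 and (1), it satisfies the expansion hypotheses of Theorem 1.4 with an absolute constant. Apply Corollary 3.5 with a large constant $k$. With probability at least $2^{-n}$, where $n$ is the size of the instance, Theorem 1.4 applies to the resulting $k$-regular multigraph. We choose one of the $k$ arcs at each vertex at random. This finds a Hamilton cycle with probability at least $k^{-n}$.

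Otherwise the method returns a polynomial-size infeasible list of constraints. Write their slacks as $1-Dx_e$ and $(\text{cut}/\text{threshold})-1$. Linear programming gives a distribution on the list whose expected slack is negative for every doubly stochastic $x$.

Fix a Hamilton cycle $H$. One of the three types has negative conditional expected slack at $H$. We guess this type and sample a constraint from the conditional distribution.

*Type 1.* The arc lies in $H$ with probability at least $1/D$. We contract it, deleting the other arcs at its tail and head.

*Type 2.* By Markov's inequality, with probability at least $1/2$ the number of $H$-edges leaving $S$ is at most twice the threshold. We guess which nodes of $S$ are matched outside $S$. The other nodes of $S$ become a new block, and we delete arcs between blocks. With $s=|S|$, the guess costs $O(1+s/\lg^22s)$ bits for the threshold $\psi$, and $O(1+s/(\lg\lg4s)^2)$ bits for $\psi'$.

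*Type 3.* Put $s=|U|$. With probability at least $1/2$, the cycle $H$ meets $U$ in at most $2\psi(s)$ paths. We guess their ends, in cyclic order, using $O(1+s/\lg^22s)$ bits. In the digraph induced on $U$, add an arc from the end of each path to the start of the next, and contract these arcs.

We solve this Hamiltonian instance recursively, with the inherited blocks. Its solution gives paths covering $U$ which, together with the rest of $H$, form a Hamilton cycle. We contract those paths and continue.

Each type occurs at most $n$ times, since it removes a tail or refines a partition of the tails. Charge the nonconstant cost of a split to the $\Omega(s)$ tails in the new block or recursive instance. For a fixed tail, successive values of $s$ at least halve, for each kind of split. For $\psi'$, each value is at most the square root of the previous one. So each tail pays $O(\sum j^{-2})=O(1)$.

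Every correct run thus costs $O(n)$ bits, and the success probability is $2^{-O(n)}$. The algorithm abandons inconsistent runs and checks its output. ∎

### 3.4 Templates

We turn to Theorem 1.4. Let $N\ge1/\delta$ be the number of vertices. Fix large integers $C_1\ll C_2\ll C_3$. For a large integer $K$, put
$$d=K^{C_1},\quad\Gamma=K^{\lg K},\quad\tau=K^{\lg^2K},\quad L=2^K,\quad K'=d^{C_3}.$$
Primes denote the corresponding quantities for $K'$. We will always have $K\le(\lg\lg N)^{O(1)}$ and at least $\sqrt N$ vertices. In particular, $\tau\le(\lg N)^{1/10}$.

For a doubly stochastic $y$, write $B=B(y)$. Let $\hat B$ be $B$ together with the *links* $v^+v^-$. We identify perfect matchings of $B$ with permutations. Some vertices may be declared *dead*. A cycle of $\hat B$ is *mixed* if it uses at least one link, and no link of a dead vertex.

**Definition 3.9.** *The matrix $y$ is a $K$-template if the following hold.*

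*(T1) Every component of $B$ is small or large.*

- *A small component has at most $d^{C_2}$ nodes, weights at least $d^{-C_2}$, and two perfect matchings of opposite parity.*
- *A large component has girth greater than $d^{20}$. It is partitioned into trees of at most $d^2$ nodes, called pieces. Contracting them gives its skeleton, a $d$-regular bipartite strong $K$-expander with at least $2^{d^{40}}$ nodes. Each edge leaving a piece extends, by edges inside the piece, to a matching that covers the piece. On the edges meeting the piece, $y$ is the average of these $d$ matchings.*

*(T2) $B(\hat y)$ is a $d^{6C_2}$-expander.*

*(T3) Every mixed cycle has length greater than $\Gamma$.*

A matching of a skeleton induces a matching that covers the matched pieces. A large component is a strong $d^4$-expander. Indeed, a set $S$ splits at most $d\,y(\partial S)$ pieces, and we apply the expansion of the skeleton to the pieces contained in $S$.

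**Lemma 3.10.** *Fix a large $K\ge4K_*$. If $\delta$ is small enough, the support of $x$ contains a $K$-template on all $N$ vertices, none of them dead.*

*Proof.* Apply Corollary 3.5 with $k_1=\lceil1/\delta\rceil$. The entries are then at most $\delta'=3\delta^{1/30}$.

Choose $k_2=d^{2^i}$ between $\lg^2k_1$ and $\lg^4k_1$. Apply Lemma 3.4 with degree $k_2$ and $\epsilon=1/100$. The conflicts are the arc sets of the cycles of $\hat B$ of length at most $\Gamma$. There are no loops, so each conflict has at least two arcs. Summing around the cycle, with the ends of its last arc determined, gives
$$\pi(e)\le4k_2w_e(16k_2)^\Gamma\delta'.$$
This is small enough. Finally, reduce the degree to $d$ by Corollary 3.5. The pieces are single nodes, and every component has at least $1/\delta$ nodes. ∎

### 3.5 A Cycle Cover Without Short Cycles

The following lemma is a quantitative version of the local matching method of Lyons and Nazarov [18]. Put $\ell=100K$.

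**Lemma 3.11.** *Color each edge of a skeleton red with probability $d^{-1/2}$, and otherwise blue. There is a randomized rule of radius $\ell^{O(1)}$, invariant under side-preserving isomorphisms, that sees only the red graph and outputs a red matching. Every node is unmatched with the same probability $h\in[2^{-\ell},2^{1-\ell}]$.*

*Proof.* In a phase, we select disjoint red augmenting paths of length at most $4\ell+9$. We do this by $O(\ell\lg d)$ rounds of the random priority rule: a path is selected if it beats all remaining paths that meet it, and those paths are then removed. Each round halves the expected number of intersecting pairs [24]. We augment along the selected paths.

Since the rule is local, we may analyze it on any $d$-regular bipartite graph of large girth. Take one with $2\nu\to\infty$ nodes and nontrivial eigenvalues at most $3\sqrt d$ [8, 2]. By the expander mixing lemma and a union bound, with probability $1-o(1)$ every set $X$ on one side with $|X|\ge2^{-\ell-2}\nu$ has at least $\min(2|X|,0.9\nu)$ red neighbors.

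The expected number of paths remaining after a phase is at most $2^{-3\ell}\nu$. Let $U$ consist of the nodes on selected or remaining paths. Then $U$ meets every augmenting path considered in the phase.

Suppose each side had $a\ge2^{-\ell-1}\nu$ unmatched nodes, and $|U|\le a/10$. Search alternately from the unmatched nodes on each side, avoiding $U$. Each search doubles until it reaches $0.9\nu$ nodes. The searches then meet, giving a short augmenting path that avoids $U$. This contradiction shows that $|U|>a/10$.

After $O(\ell^2)$ phases, a node is therefore unmatched with probability at most $2^{-\ell}$. Finally, drop each matching edge with probability $2^{-\ell}$. ∎

Below, "edges outside" a matching always means edges of $B$.

**Lemma 3.12.** *There is an absolute $\gamma>0$ such that every $K$-template has a perfect matching $M$ with the following properties.*

*(a) Every mixed cycle of length $t\le L$ has more than $\min(t,\tau)^\gamma$ edges outside $M$.*

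*(b) If $K\ge(\lg\lg N)^4$ and at least a $2^{-\sqrt K}$ fraction of the vertices are dead, then every cycle of $M$ contains a dead vertex.*

*Proof.* **A random matching.** Apply Lemma 3.11 to the skeletons, and call the unmatched pieces *holes*. In each small component, independently choose a perfect matching with marginals $y$. The resulting matching $M_0$ satisfies $\Pr(e\in M_0)\le y_e$.

In each skeleton we use the holes as terminals, with $p=h$. The walk of a hole stays put with probability $h$. Otherwise it does the following $\ell$ times, stopping if stuck: take a uniformly random blue edge to a matched node, then take that node's matching edge.

The *load* of a matched piece is the sum, over all holes, of the probability that the hole's walk visits it. A piece is *heavy* if it is a hole or has load greater than $\sqrt h$. By symmetry, $\mathbb E\theta=1$ everywhere, and a piece is heavy with probability at most $3\ell\sqrt h$.

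Two tails, or their edges, are *far* if their distance in $B$ exceeds $d^{C_2}$. The matching edges and heaviness at pairwise far tails are independent.

**The bad events.** We apply Lemma 3.6 to the skeletons with $m=\ell^C$. We choose $C_1$ so that $\rho\le d^{1/100}$. Put $\epsilon=3d^{-1/2}$.

*(B1) A skeleton node has more than $\epsilon d$ edges that are red or lead to holes.* Given the colors at the node, its blue neighbors are holes independently, with some probability $h'$. A given edge at a hole is red with probability at most $2d^{-1/2}+e^{-\sqrt d/3}/h\le\epsilon$. Hence $h'=(1\pm\epsilon)h$. The event has probability at most $2e^{-\sqrt d/3}$.

*(B2) From a matched node there are at least $d^\ell/2$ paths of length $2\ell$ that alternate matching and blue edges, and the fraction ending in holes is not $h'\pm\epsilon h$.* Once the last blue edges are exposed, the ends are holes independently. The probability is at most $e^{-d}$.

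A *pattern* is a walk in $\hat B$ that repeats no link and avoids dead links. Each of its $B$-edges is marked *free* or *claimed*, and the claimed edges are pairwise far. It *occurs* if all claimed edges lie in $M_0$.

*(B3) A closed pattern of length $t\in[\Gamma,L^2]$ occurs, with at most $j=\min(t,\tau)^{4\gamma}$ free edges.* Consider these patterns through a fixed node. Between free edges, a pattern follows a directed path forwards or backwards. Some such stretch has at least $t/(4j)$ arcs.

We have $y^s\le(2s+1)\hat y^{2s}$ entrywise, and the largest entry of $y^s$ is nonincreasing in $s$. For small $\gamma$, Lemma 3.2(a) thus bounds the contribution of that stretch, given its ends, by $2^{-j^2}$. Every other claimed step sums to at most 1. The positions and values of the free steps contribute $2^{O(Kj)}$. So the total probability is at most $2^{-j^2/2}$.

In the last two events, the pattern is a directed path with pairwise far tails and at most $2\rho$ free arcs.

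*(B4) Such a pattern occurs, it has at most $L$ arcs, and $\rho$ specified free arcs start in heavy pieces.* Through a fixed node, the total probability is at most $L^{6\rho}(3\ell\sqrt h)^\rho\le L^{-\rho}$.

*(B5) Under the hypothesis of (b), such a pattern with $L/2$ arcs occurs.* By Lemma 3.2(c), the walk $y$ or $y^T$ meets a dead vertex within $2^{\sqrt K}$ steps with probability at least $2^{-\sqrt K-1}$. Some claimed stretch has $\Omega(L/\rho)$ arcs. Through a fixed node, the total probability is at most $L^{6\rho}e^{-\sqrt L}$.

These events form a rare family. Outside (B1) and (B2), we have $\theta=1\pm O(\epsilon\ell)$, and all loads are $O(\epsilon\ell)$. The functional $\Psi$ has mean zero. It is local, because the sum of $F$ over tail holes minus its sum over head holes equals
$$\sum_{uv}\big(1/d-1[uv\text{ is matched}]\big)(F(u)-F(v)).$$
Lemma 3.6 gives an outcome that avoids (B1)–(B5) and satisfies the hypothesis of Lemma 3.7. Fix this outcome.

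**Cycles.** A *strand* is a path, of length at most $L^2/3$, that alternates $M_0$-edges and links of live vertices.

The edges of a strand are pairwise far. Otherwise, take an offending pair that is closest along the strand, and join it by a shortest path in $B$. By (T3), the closed walk has length greater than $\Gamma$. Claiming its interior strand edges gives (B3).

Two disjoint strands contain at most one pair of edges that is not far. Otherwise, choose two such pairs that minimize the total length of the two substrands between them. Joining both pairs again gives (B3).

A mixed cycle with $j$ edges outside $M_0$ therefore becomes an occurring pattern after we free $O(j^2+1)$ edges. Hence:

(∗) *A mixed cycle of length $t\le L^2/3$ has more than $\min(t,\tau)^{4\gamma/3}$ edges outside $M_0$.*

**Filling the holes.** Each route is an augmenting path in its skeleton, after a middle edge that belongs to the matching is counted only once. Call a directed path *sparse* if it uses no dead link, has at most $L$ arcs, and has at most $2\rho$ arcs outside $M_0$. By (∗), its tails are pairwise far. So a route meets the piece of at most one of them.

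Apply Lemma 3.4 to the graph $W$ of Lemma 3.7, with error $1/100$ and degree $k=K^C\le d^{1/100}$. There are two kinds of conflicts.

- Two routes that have no common terminal but share a node. These contribute $O(k^2\epsilon\ell^2)W_P$ to $\pi(P)$.
- A set of $\rho$ routes passing through the pieces of $\rho$ tails of a sparse path, none of these pieces being heavy. These contribute at most $4kW_PL^{7\rho}(4k\sqrt h)^{\rho-1}$.

Both bounds are small enough. Take a perfect matching of the resulting regular graph, and augment along its disjoint routes. This gives $M$.

A path of $M$ that has at most $L$ arcs and uses no dead link has fewer than $2\rho$ arcs outside $M_0$. Otherwise, its prefix with exactly $2\rho$ such arcs gives (B4) or a conflict.

Thus a mixed cycle of length at most $L$ with $j$ edges outside $M$ has at most $(j+1)(2\rho+1)$ edges outside $M_0$. Now (∗) gives (a). A cycle of $M$ without a dead vertex has more than $L/2$ arcs by (a), and so gives (B5). This proves (b). ∎

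### 3.6 Thinning a Template

Let $y$ be a $K$-template with $n$ vertices, none of them dead, and let $M$ be given by Lemma 3.12. Put $p=2^{-\sqrt K}$ and $r=d^{16}$.

The matrix $Q(u,v)=y(u,M(v))$ defines the *exchange digraph*. Switching $M$ along one of its cycles gives another perfect matching. In large components, Lemma 3.2(b) gives $Q^r\le p^{10}$.

Vertices $u,v$ are *close* if $v=M^t(u)$ with $|t|\le\tau$. By Lemma 3.12(a), distinct vertices whose tails are at distance $d^{O(1)}$ in $B$ are not close.

Suppose a walk mixes within $\lambda$ steps, as in Lemma 3.2(c). A *bridge* is a walk of $3\lambda$ steps conditioned on its ends. Stationary steps are omitted when we regard it as a path. If we ignore $\lambda$ consecutive steps, the law of what remains is at most twice the law of independent walks from the two ends.

We use bridges to find even cycles, by the parity argument of [22]. In a large component, take a vertex $z$ and two uniformly random vertices, and join all six ordered pairs by $Q$-bridges. The three closed walks formed by two bridges have the same total length as the two formed by three bridges. So one of the five has even length.

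All five are simple cycles with probability $1-O(\lambda^2p^{10})$. Indeed, positions fewer than $r$ steps apart coincide only through stationary steps, by the girth. Any other two positions coincide with probability $O(p^{10})$.

**Lemma 3.13.** *There is a set of at most $\sqrt p\,n$ kept vertices such that no two are close, and every path of $M$ with $p^{-2}$ vertices contains one. After the arcs of $M$ leaving all other vertices are contracted, the digraph contains a spanning $K'$-template without dead vertices. This template satisfies (T2) with $3C_2$ in place of $6C_2$.*

*Proof.* **Kits.** A component is *huge* if it has at least $2^{2d'^{40}}$ nodes. For each $z$ outside the huge components, we fix a *kit* $U_z$. This is a strongly connected subgraph of the exchange digraph that contains all arcs leaving $z$, and also an even cycle.

In a small component, take the whole component. In a large one, take the six bridges above, conditioned on simplicity, and a bridge back to $z$ from each out-neighbor. Make these choices independently. Here $\lambda\le d'^{C}$, so Chernoff's bound shows that we can make both the kit sizes and the number of kits containing any vertex at most $d'^{C_2/3}$.

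**Hubs.** Put $g_z=1_{U_z}$ outside the huge components, and
$$g_z(v)=\sum_{t=0}^r\big(Q^t(z,v)+Q^t(v,z)\big)$$
inside them. Define
$$G(z,v)=\sum_{u\text{ close to }v}g_z(u),\qquad J(z,z')=\sum_vg_z(v)G(z',v).$$
Both matrices have row and column sums at most $\tau^2$. Distinct vertices *clash* if $J(z,z')\ge\sqrt p$. Each vertex clashes with at most $p^{-2/3}$ others.

Order the vertices, and make each a candidate independently with probability $2p$. A candidate that clashes with no earlier candidate becomes a *hub* if an independent coin succeeds. We choose the coin so that every vertex is a hub with probability exactly $p$. No two hubs clash.

For numbers $a_z\in[0,1]$ with sum $b$, we have
$$\Pr\Big(\sum_{\text{hubs}}a_z<pb/4\Big)\le2e^{-pb/20}.\tag{4}$$
Indeed, by Chernoff's bound, the vertices that clash with a candidate have weight at most $b/2$, except with probability $e^{-pb}$. Expose the vertices in order. One that clashes with no earlier candidate is a hub with conditional probability at least $p$. The exponential supermartingale gives (4).

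In a huge component, each hub $z$ gives two terminals. The tail $z^+$ walks $r$ steps of $Q$ forwards, and the head $M(z)^-$ walks $r$ steps backwards. A route is thus a $Q$-walk $P=(v_0,\dots,v_{2r+1})$ between hubs. Put
$$\tilde W_P=\frac6p\prod_iQ(v_i,v_{i+1}),\qquad c(P)=1[v_0=v_{2r+1}]+\sum_i\ \sum_{\text{hubs }z\ne v_0,v_{2r+1}}G(z,v_i).$$
We apply Lemma 3.6 to the huge components with $m=d^{17}$. Our first requirements are
$$|\theta-1|\le p,\qquad\sum_{P\text{ at }a}\tilde W_Pc(P)\le\eta:=p^{1/4}\quad\text{for every terminal }a.\tag{5}$$

Each variable changes $\theta(u)$ by at most $p^8$, and these bounds sum to at most $2p^{-2}$. So the first requirement fails at a given node with probability at most $e^{-1/p}$.

For the second, consider routes from $z$; routes into $z$ are symmetric. Given the first requirement, the terms with $i\le r$ contribute at most $9\sum J(z,z')$, summed over candidates $z'\ne z$ that do not clash with $z$. This sum has mean at most $2p\tau^2$ and terms at most $\sqrt p$. It exceeds $p^{1/3}$ with probability at most $2^{-p^{-1/6}}$.

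The terms with $i>r$ are bounded by a multilinear quadratic form in the candidate indicators, with mean $O(pr\tau^2)$. Since $Q^i\le p^{10}$, it has the same bounded differences as $\theta(u)$. So it exceeds $p^{1/3}$ with probability at most $e^{-1/p}$. Closed routes contribute at most $6p^9$ more. Thus (5) holds outside a rare family.

**Windows.** Cut the cycles of $M$ into *windows* of between $w$ and $2w$ vertices, where $w=\lceil\sqrt{K'}/p\rceil$. A window contains the nodes $v^+$ and $M(v)^-$ of its vertices $v$. Give links weight 1 and contract the windows in $\hat B$. By (T2), the resulting graph is $(K'^{1/3}/p)$-thick.

Call the links, and all edges at the tails of hubs, *retained*. We require the following.

- Every window contains a hub.
- At most $K'$ retained edges of $B$ meet any window.
- Every bond of the window graph, of weight $b$, contains at least $pb/8$ retained edges.

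The last condition is automatic if links carry half the weight. The remaining failures form a rare family, by (4), Chernoff's bound and Lemma 3.3. Here we choose $C_3$ so that $K'^{1/3}\ge\rho^2$.

**Routes.** The local functional $\Psi$ has mean zero. We also use
$$\Phi(F)=p^{-1}\sum_{P:a\to b}\tilde W_Pc(P)\sum_{u,v}\mu_a(u)\mu_b(v)|F(u)-F(v)|.$$
Under (5), both are $2\eta$-Lipschitz.

Three distinct vertices are all hubs with probability at most $8p^3$. Also, for uniform starting weights, a step of $Q$ or $Q^T$ changes $F$ by $O(d)\|\nabla F\|$ in total. It follows that
$$\mathbb E\Phi(F)=O(pr^2d\tau^2)\|\nabla F\|\le2\eta\|\nabla F\|.$$
Closed routes are stationary by the girth, and contribute less than this bound.

Fix hubs as in Lemma 3.6, and apply Lemma 3.7. Then $W\le\tilde W$. By Lemma 3.7(b) and the triangle inequality, every set $T$ of terminals satisfies
$$\sum_{P\in\partial T}W_Pc(P)\le9\eta W(\partial T)+p\Phi(1_S)\le21\rho\eta W(\partial T).\tag{6}$$

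Apply Lemma 3.4 with $k=d'-1$ and error $1/100$. A class consists of the routes from a given hub with a given first step. It has weight at least $1/d$. The conflicts are

- a route that is closed, or that comes close to the kit of a hub;
- two routes with no common hub that contain close vertices;
- routes forming an undirected cycle on the hubs, of length between 2 and $d'^{20}$.

The first two kinds contribute at most $16k^2W_Pc(P)$ to $\pi(P)$. By Lemma 3.2(b), cycles of length $i$ contribute at most
$$4kW_P\big(48kp^{-1}e^{-2r/d^{12}}\big)^{i-1}\le4kW_Pp^{i-1}.$$
So (5) and (6) give the hypotheses on cuts and classes. The bound $\pi(P)\le1/10$ follows from $W_P\le6p^9$.

**The new template.** Keep the vertices and arcs of the selected routes and of the hubs' kits, together with the $M$-edges at the kept vertices. No two kept vertices are close. The window requirements give the bounds on their number and on the gaps between them.

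Each kit becomes a small component. We weight it by averaging $M$ and, for each of its arcs, a switch along a cycle through that arc.

By the girth, routes with a common hub intersect only in a segment containing that hub. On each route, the initial shared segment ends before the final one begins, since otherwise there is a conflict. Cut the route at an arc between them.

This forms a tree at each terminal. The trees are joined by the cut arcs and by the hubs' own $M$-edges. Switching along a route gives the matching required in (T1). So the new skeleton is $d'$-regular. It has the required size, and Lemma 3.7(c) makes it a strong $K'$-expander. Routes that form a forest on the hubs have a forest as their union, so the girth exceeds $d'^{20}$.

A new mixed cycle of length at most $\Gamma'$ would lift to a mixed cycle of length between $\tau$ and $L$, with at most $\Gamma'<\tau^\gamma$ edges outside $M$. This proves (T3).

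For (T2), let $S$ contain at most half the new nodes, and let $e$ edges leave it. The new nodes are partitioned into connected sets of size at most $A=d'^{C_2}$, one for each hub. The new nodes in a window also form a connected set. So $S$ splits at most $e$ sets of either kind.

We may assume $e<|S|/(4AK')$. Then $S$ and its complement each contain the new nodes of at least $|S|/(2AK')$ windows. By the old (T2), the windows inside $S$ have a boundary of weight $b$ with
$$pb\ge|S|/(AK'\lg^62|S|).$$
At least $pb/8$ edges of this boundary are retained. Each leaves $S$ or meets a split window, so $pb/8\le(K'+3)e$. New edges have weight at least $1/(2A)$ in $B(\hat y')$, where $y'$ is the new template. This gives expansion with parameter $32A^2K'^2\le d'^{3C_2}$. ∎

### 3.7 Merging the Cycles

Start with Lemma 3.10, and apply Lemmas 3.12 and 3.13 until $K\ge(\lg\lg N)^4$. Each round divides the number of vertices by at most $2^K$, so our standing size assumptions hold. A Hamilton cycle of a new template lifts to the old one.

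Apply the two lemmas once more, but postpone the contraction. Choose $\lambda=\lceil2^{K^{1/3}}\rceil$. This exceeds the mixing times of $\hat y$, and of $Q$ in every large component.

**Comparators.** Take an even exchange cycle $u_1,\dots,u_s$, and directed paths from $M(u_i)$ to $u_{i-2}$ for $3\le i\le s$. Suppose they are disjoint except as prescribed.

With the arcs $u_i\to M(u_i)$, we get two paths, from $u_s$ to $M(u_2)$ and from $u_{s-1}$ to $M(u_1)$. With the arcs $u_i\to M(u_{i+1})$ instead, the two paths cover the same vertices and exchange their ends. If they lie on different cycles of a cover, switching this *comparator* merges the cycles.

Take a cubic graph on $b_0=\Theta(p^6n)$ nodes with edge expansion bounded below by an absolute constant. For each edge, choose a uniformly random vertex and an even exchange cycle in its component. In a large component, use the six bridges of Section 3.6. Complete the cycle to a comparator using $\hat y$-bridges.

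Give one of the two paths to each end of the edge. At each node, join its three paths by two more $\hat y$-bridges. We call the result a *backbone*.

Each backbone arc outside $M$ is an arc of the exchange digraph. Close it into an exchange cycle, its *detour*. Use a $Q$-bridge in a large component, and any simple cycle in a small one.

Form an abstract graph $\mathcal U$, with its natural map to $\hat B$, as follows. Take separate copies of the comparator cycles and detours, as alternating cycles of $B$. Take separate copies of the remaining backbone arcs. Join consecutive backbone arcs by links. There are three kinds of failure.

- (F1) A comparator cycle or a detour is not a simple cycle.
- (F2) A tail of $\mathcal U$ is close to a kept vertex.
- (F3) Distinct tails of $\mathcal U$ have images $v$ and $M^t(v)$, with $0\le t\le p^{-5}$, but are not joined by a copy of that $M$-path.

We have already bounded the probability of (F1) for comparator cycles, and the same argument applies to detours.

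For (F2) and (F3), fix one or two positions in the construction. Each is reached from a random starting vertex through at most three bridges or small components. Each bridge involved has at most two marked positions, so we may ignore $\lambda$ steps between its marks or ends.

The joint law is then bounded by $d^{O(1)}$ times that of unconditioned walks along a forest. Here a choice within a small component is replaced by a uniform choice. All the kernels involved are doubly stochastic. So one position gives (F2) with probability at most $d^{O(1)}\tau\sqrt p$.

Two positions reached from different comparators have the relation in (F3) with probability at most $d^{O(1)}p^{-5}/n$. Now suppose they are reached from the same comparator. If they lie in different trees, or if a segment between them has more than $d^{CC_2}$ steps, Lemma 3.2(a) bounds the probability by $d^{O(1)}p^{-5}/L$.

Otherwise they are joined in $\mathcal U$ by a path of length $d^{O(1)}$. Suppose the cycles involved are simple, and consider the union of the image of this path with the $M$-path. By Lemma 3.12(a), every link in the union is a cut edge. Neither path leaves a component of $B$ through the link by which it just entered. So both cross the same links in the same order. The intervening $M$-edges belong to $\mathcal U$, and (F3) does not occur.

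A given backbone, with its detours and comparator cycles, is therefore involved in a failure with probability at most
$$\lambda^{O(1)}\big(p^{10}+\tau\sqrt p+b_0p^{-5}/n+p^{-5}/L\big)=o(1).$$
Fix an outcome in which only $o(b_0)$ backbones are involved. Deleting their nodes from the cubic expander leaves a component with at least $b_0/2$ nodes. We use only the backbones of this component. Their detours are disjoint. Switch $M$ along all of them, obtaining a cover $M_1$ that contains these backbones.

**The last contraction.** Contract the arcs of $M_1$ leaving vertices that are not kept. Declare a new vertex dead if its contracted path contains a backbone. By (F2), this changes only the links of the template in Lemma 3.13.

By (F2) and (F3), after a detour arc, $M_1$ follows $M$ until it reaches a kept vertex or a backbone. After the end of a backbone, it reaches a kept vertex first. This has three consequences.

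- A cycle of $M_1$ without a kept vertex contains a backbone. We set such cycles aside.
- At least $b_0/2\ge2^{-\sqrt{K'}}n$ new vertices are dead.
- A new live link represents a path with between $\tau$ and $2p^{-2}$ arcs, at most one of them outside $M$. So (T3) holds as before.

It remains to check (T2). The altered links are at least $p^{-5}/2$ apart along $M$. Following $M$ away from each end of each altered link gives disjoint connected sets, each with at least $p^{-2}$ new nodes.

Let $S$ contain at most half the new nodes. Among the altered links that left $S$, at most $p^2|S|$ have their set on the $S$ side contained in $S$. Each of the others accounts for a distinct unaltered edge leaving $S$. The conductance before the change was at least $p$. So it falls by a factor of at most $4d'^{C_2}$, and (T2) holds.

Lemma 3.12(b) now gives a cover of the new template in which every cycle contains a dead vertex. Lift it, and restore the cycles set aside. Every cycle contains a backbone, and the comparators connect all the backbones. While there is more than one cycle, some unused comparator has its two paths on different cycles, and we switch it. This ends with a Hamilton cycle, and proves Theorem 1.4. ∎

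### 3.8 The Function $F_G$

We prove Corollary 1.2, using the hashing argument of [21]. Suppose the algorithm for Hamilton Path succeeds with probability at least $2^{-cn}$. Put $m=\lceil cn\rceil+3$, and choose a pairwise independent hash function from $\{-1,1\}^m$ to the algorithm's random strings.

Let $A(z)=1$ if the algorithm finds a Hamilton path using the hash of $z$, and $A(z)=0$ otherwise. If $G$ has a Hamilton path, Chebyshev's inequality shows that the circuit $A$ is satisfiable with probability at least $7/8$. Define
$$F_G(X)=\Big(1+A(\operatorname{sign}X)\min_i|x_i|\Big)^{6m}.$$
The expression in parentheses is 1-Lipschitz and lies in $[1,2]$. So $\alpha\le6m$ and $\beta\le5m$.

If $A$ is unsatisfiable, then $F_G=1$. Otherwise $F_G\ge(3/2)^{6m}\ge8^m$ on a cube of volume $2^{-m}$. ∎

## 4 Conclusions

We showed that Hamilton cycles can be found in polynomial time with probability $2^{-O(n)}$. For randomized reductions from Hamilton Path to integration, there is therefore no superlinear lower bound on $\beta$.

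Our function $F_G$ is computed by a general circuit. The question in [16] remains open for the particular sums over walks used there.

The constant in Theorem 1.1 is extremely large, and the reduction in Corollary 1.2 uses randomness. It would be interesting to obtain a reasonable constant, or a deterministic verifier for witnesses of linear length. We also do not know whether an optimal tour with arbitrary weights can be found in polynomial time with probability $2^{-O(n)}$.
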